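# Autoencoders Learn Overcomplete Dictionaries from Random Initialization with One Neuron per Atom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer weight-sharing autoencoders trained on Gaussian mixtures, sparse codes and non-negative sparse codes. Known guarantees for recovering the whole dictionary either start near the ground truth or use many more neurons than there are atoms. We prove that neither is needed. Normalized gradient descent on the reconstruction loss, with constant hyperparameters and a small random perturbation at each step, takes uniformly random weights to a one-to-one match with the $m$ atoms of an incoherent dictionary in $\mathbb R^n$. Exactly $m$ neurons suffice, extra neurons create no duplicates, and $m$ may be any polynomial in $n$. With isotropic Gaussian perturbations, training takes polynomial time when the sparsity is bounded and the coherence is that of a random dictionary. If the perturbation also contains a small multiple of a random sample, it takes polynomial time for overcomplete $\mu$-incoherent dictionaries and sign-symmetric codes up to sparsity $n^{1/2-\kappa}/\mu$, for any fixed $\kappa>0$.

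## 1 Introduction

### 1.1 Motivation

Autoencoders are used to find features in unlabeled data. A basic test is whether they find the columns, or *atoms*, of a matrix $A\in\mathbb R^{n\times m}$ from samples
$$y=Ax^*+\eta ,\tag{1}$$
where $x^*$ is sparse and $\eta$ is noise. Nguyen, Wong and Hegde [1] proved that a weight-sharing autoencoder with $m$ hidden neurons does so, given infinitely many samples and a start within $O(1/\log n)$ of $A$. In their experiments, random initialization lowered the loss but did not recover $A$.

A warm start assumes that neurons have already been assigned to atoms. The usual way to avoid this assumption is to take a wide network in a regime where the neurons barely interact. That approach cannot reach width $m$. If $m$ independent, identically distributed neurons each find an atom, they find all atoms with probability at most $m!/m^m$. At width $m$, the neurons must coordinate through the loss.

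### 1.2 Our contributions

We keep the hard-thresholding architecture, loss, gradient and column normalization of [1]. We use a smaller threshold and add a random perturbation that does not depend on the weights. We prove that:

> *From random initialization, perturbed gradient descent on an autoencoder with $M$ hidden neurons matches $\min(M,m)$ neurons to distinct atoms. Every remaining neuron is nearly orthogonal to every atom.*

Thus $M=m$ suffices. If $M>m$, the network also finds the number of atoms. There is no sparsity penalty, pruning, restart or schedule. The dictionary is deterministic, and gradients are computed from finitely many samples.

### 1.3 Techniques

A random neuron almost never fires, so it simply wanders under the perturbation. Occasionally its correlation with one atom reaches the threshold. If no other neuron represents this atom, the gradient is attractive and can pull the neuron onto it. If the atom is already represented, we show that the gradient is repulsive.

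It remains to exclude races. Suppose a given neuron meets a given atom once in about $e^{\Lambda}$ steps. Then two meetings coincide only once in about $e^{2\Lambda}$ steps. Between these time scales, the network builds a matching one pair at a time.

Two points need care. The atom's current neuron tilts away from a visiting neuron, which weakens the repulsion; we control this with a potential function. Also, the contraction of a wandering neuron depends on the whole network; we dominate its correlations by a process that depends only on the perturbations.

### 1.4 Comparison with prior work

The autoencoder results of [1] and Rangamani et al. [2] are local. Ghosh et al. [3] prove global convergence for one neuron on orthogonal data. The closest global result is by Chen et al. [4]. They recover Gaussian dictionaries with a modified bias-adaptation algorithm, using a wide network whose output scale is small enough to decouple the neurons. To our knowledge, ours is the first guarantee from random initialization for an autoencoder with one neuron per atom of an overcomplete dictionary.

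For Gaussian mixtures, gradient EM with $m$ components can fail [5], while $O(m\log m)$ components suffice for balanced, well-separated mixtures [6]. Those works allow more general configurations of means than we do. Landscape analyses of dictionary learning [7, 8] recover one atom at a time.

We do not improve on specialized algorithms, which already reach or exceed our sparsity range [9, 10, 11]. Arora et al. [10] work up to sparsity of order $\sqrt n/(\mu\log n)$ with a spectral initialization, and ask why random initialization works for alternating minimization.

Several ideas are borrowed. Maintaining a spectral norm bound along the iterates follows [10]. Perturbing gradient steps is standard [12], and separating the time scales of rare transitions is the viewpoint of Freidlin and Wentzell [13]. The update of a lone neuron is Oja's rule [14]. Our sample perturbation is related to the heuristic of resampling dead neurons at data points [15], but it treats all neurons alike and never inspects them.

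## 2 Preliminaries

**Notation.** Fix a constant $K\ge1$ and let $n$ be sufficiently large. Unless stated otherwise, constants in $O(\cdot)$ and the sufficiently large constant $C$ depend only on $K$. In a vector identity, $O(t)$ is a vector of norm $O(t)$. We write $W_i$ for a column of $W$, $W_I$ for a submatrix of columns, and $\|W\|$ for the spectral norm.

### 2.1 Two-Layer Autoencoders

The weight matrix $W\in\mathbb R^{n\times M}$ has unit columns, and $M\le n^K$. On input $y$, neuron $i$ computes
$$z_i=\langle W_i,y\rangle,\qquad \mathbf 1_i=\mathbf 1\{|z_i|\ge\lambda\},\qquad x_i=z_i\mathbf 1_i .$$
It *fires* if $\mathbf 1_i=1$. The loss is $\frac12\|y-Wx\|^2$. As in [1], we use its almost-everywhere gradient
$$\nabla_i=-\mathbf 1_i\,(z_i\,\mathrm{Id}+yW_i^T)(y-Wx).$$
Let $g_i=\mathbb E\nabla_i$, and let $\hat g_i$ be the average of $\nabla_i$ over $N$ fresh samples.

The columns of $W^0$ are independent and uniform on the sphere. The update is
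$$W^{s+1}=\mathrm{normalize}\big(W^s-\zeta\hat g^s+\Xi^s\big),\tag{2}$$
where normalization is by columns. The columns $\xi_i^s$ of the matrices $\Xi^s$ are independent copies of
$$\xi=\tau G\pm h\,y'.$$
Here $G\sim\mathcal N(0,\mathrm{Id}/n)$, the uniform sign, and the fresh sample $y'$ are independent. The choice $h=0$ is ordinary noisy gradient descent.

### 2.2 Generative Bilinear Model

Let $S=\mathrm{supp}(x^*)$, $p=k/m$ and $R=\max(1,\sqrt{m/n})$. We assume the following about (1).

- **A1.** $|S|\le k$, and $\mathbb P[J\subseteq S]\le(Kp)^{|J|}$ for all $J\subseteq[m]$.
- **A2.** $|x_j^*|\le1$ and $\mathbb P[|x_j^*|\ge0.99]\ge p/K$ for all $j$.
- **A3.** Either $k\le K$, or the law of $x^*$ is invariant under changing the signs of any of its entries.
- **A4.** $\eta\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $x^*$, and $0\le\sigma\le K\sqrt{k/n}$.
- **A5.** $A$ has unit columns, $|\langle A_j,A_l\rangle|\le\mu/\sqrt n$ for $j\ne l$ with $\mu\ge1$, and $\|A\|\le KR$. Also $m\le n^K$, and $m\ge n$ unless $k=1$.

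A **Gaussian mixture** with comparable weights has $k=1$, with $x^*$ a standard basis vector. **Sparse coding** with uniform supports and independent symmetric coefficients satisfying A2 is covered for growing $k$. **Non-negative sparse coding** is covered for bounded $k$. Random unit columns satisfy the coherence and norm bounds with $\mu=O(\sqrt{\log n})$, with high probability.

**Definition 1.** $W$ is *$(\delta,\delta')$-matched* to $A$ if there are $\min(M,m)$ pairs $(i,j)$, no two sharing a neuron or an atom, with $\min_\pm\|W_i\pm A_j\|\le\delta$, and $|\langle W_i,A_j\rangle|\le\delta'$ for every other pair.

**Theorem 1 (informal).** *With suitable constant hyperparameters, iteration (2) reaches an $(o(1),o(1))$-matching, after iterate averaging in case (i), using polynomial time and samples in either of these cases:*

*(i) $h=0$, $k=O(1)$ and $\mu=O(\sqrt{\log n})$;*

*(ii) $h>0$, $m\ge n$ and $k\mu\le n^{1/2-\kappa}$ for a fixed $\kappa>0$.*

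The formal statement is Theorem 3.

## 3 Encoding Stage

We describe a set of weights at which only the intended neurons fire, and compute the gradient there.

Fix a sufficiently small constant $\alpha=\alpha(K)\le10^{-3}/K$, and put $\beta=\alpha/(5K)$ and $\rho=\beta/1000$. We use an integer $D\ge C$ and a threshold with
$$D^{10}\varepsilon\le\lambda\le D^{-10}/\sqrt k,\qquad\text{where }\varepsilon=\frac{\mu+\sqrt{k\log n}}{\sqrt n}.\tag{3}$$
Set
$$\zeta=\alpha/p,\qquad \tau=1/D,\qquad H=D^3,\qquad \vartheta=\lambda/D^4,\qquad \delta=4\tau/\beta .$$
By (3), each of $k\lambda^2$, $k/\sqrt n$ and $k/(n\lambda^2)$ is at most $D^{-20}$. Also $\lambda^2+H\varepsilon=O(\vartheta)$.

We also use a cutoff $\gamma=\lambda/\Gamma$, with $2\le\Gamma\le D$, such that for every unit vector $w$, writing $u=A^Tw$,
$$\mathbb P\Big[\Big|\langle w,y\rangle-\sum_{l:|u_l|>\gamma}u_lx_l^*\Big|>\frac{\lambda}{1000}\Big]\le n^{-10K}.\tag{4}$$
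Appendix B.1 provides this cutoff.

Let $u_{ij}=\langle W_i,A_j\rangle$ and $Q_{ij}=\sqrt{1-u_{ij}^2}/|u_{ij}|$. The pair $(i,j)$ is

- *large* if $|u_{ij}|>\gamma$;
- *active* if $|u_{ij}|\ge0.95\lambda$;
- *locked* if $Q_{ij}\le\delta$.

Let $I$ be the set of neurons in active pairs. When an atom $j$ is fixed, $\perp$ denotes projection orthogonal to $A_j$.

**Definition 2.** $W$ is *regular* if the following hold.

- **R1.** The locked pairs form a matching. There is at most one other active pair $(i,j)$, and its neuron is in no locked pair. If its atom is in a locked pair $(o,j)$, we call $i$ a *visitor* and require $|u_{ij}|\le1.04\lambda$ and $|\langle W_i^\perp,W_o^\perp\rangle|\le0.4\lambda$.
- **R2.** At most $2H$ pairs are large but not locked.
- **R3.** $\|W_I\|\le HR$.

**Theorem 2 (Gradient at regular weights).** *Assume (3) and (4). Let $W$ be regular, let $\|\hat g_i-g_i\|\le p/\sqrt n$ for all $i$, and put $\Delta=-\zeta\hat g$. Then $\Delta_i=O(\vartheta)$ for $i\notin I$, and*
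$$\|W_I+\Delta_I\|\le\|W_I\|+O(R).$$
*For each active pair $(i,j)$, with $u_i=u_{ij}$, there are $\varphi_i,d_i,a_i\ge0$ such that*
$$\varphi_i\le10^{-3},\qquad |d_i-\varphi_i|\le0.01\varphi_i,\qquad a_i=d_iu_i^2+O(\lambda|u_i|),$$
*and $\varphi_i\ge2.5\beta$ if $|u_i|\ge1.03\lambda$. Moreover:*

*(i) If $j$ is in no other active pair, then $\Delta_i=d_iu_iA_j-a_iW_i+O(\vartheta)$.*

*(ii) If $i$ is a visitor, $(o,j)$ is locked and $\omega=\langle W_i,W_o\rangle$, then*
$$\Delta_i=(d_iu_i-\varphi_iu_o\omega)A_j-d_iu_iu_oW_o+O(\vartheta),$$
$$\Delta_o=d_ou_oA_j-a_oW_o-d_iu_iu_oW_i+O(\vartheta).$$

The proof is in Appendix A. The mechanism is visible for a noiseless mixture sample $y=A_j$. If neuron $i$ fires alone, then $-\nabla_i=u_i(A_j-u_iW_i)$, which increases $|u_i|$. If a second neuron equals $A_j$, the residual is $-u_iW_i$. Then $-\nabla_i=-u_iA_j-u_i^2W_i$, which decreases $|u_i|$.

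## 4 Learning Stage

**Theorem 3 (Global recovery).** *Assume A1–A5. Run (2) with $\zeta=\alpha m/k$, $\tau=1/D$, $N\ge n^C$ and either of the following choices.*

*(i) Isotropic perturbation. Let $h=0$, let $D\ge C\min(k,\log n)$ be an integer, and let $\lambda=D^{10}\varepsilon$. Suppose $\lambda\sqrt k\le D^{-10}$. Put $\Lambda=n\lambda^2/2$.*

*(ii) Sample perturbation. Suppose $m\ge n$ and $k\mu\le n^{1/2-\kappa}$ for a fixed $\kappa\in(0,1/2)$. Let $D=\lceil n^{\kappa/100}\rceil$, $\lambda=D^{-10}/\sqrt k$ and $h=\lambda/r$, where $r=r(K,\kappa)$ is a sufficiently large constant. Put $\Lambda=r\log(m/k)$.*

*Let $T=\lfloor e^{1.2\Lambda}\rfloor$. With probability at least $1-1/n$, the matrix $W^s$ is $(O(1/D),2\lambda)$-matched to $A$ for every $s\in[T/2,T]$. In case (i), the normalized average of the last $n$ iterates of each matched column is within $O(\lambda)$ of its atom, up to sign.*

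In case (i), $\log T=O(D^{20}(\mu^2+k\log n))$. For bounded $k$ and $\mu=O(\sqrt{\log n})$, constant $D$ gives polynomial time and averaged error $O(\sqrt{\log n/n})$. In case (ii), the time is always polynomial and the error is polynomially small. Condition (3) holds in both cases.

We first isolate what is needed from the randomness. The rest of the argument is deterministic, apart from the final averaging step.

### 4.1 Properties of the perturbations

Put $c=(1+\tau^2)^{-1/2}$, $L=\lceil e^{0.27\Lambda}\rceil$, $L_0=\lceil e^{1.17\Lambda}\rceil$ and $\xi_{ij}^s=\langle\xi_i^s,A_j\rangle$. In both cases $n,m,M,H\le e^{0.001\Lambda}$. Define the *envelope*
$$Y_{ij}^s=\max_{0\le\ell\le\min(s,H)}\Big|\sum_{t=1}^{\ell}c^t\xi_{ij}^{s-t}\Big|.$$
The pair $(i,j)$ has an *alarm* at time $s$ if $Y^s_{ij}\ge0.94\lambda$.

Suppose $|u_{ij}^s|\ge\theta\lambda$, and let $\varsigma$ be the sign of $u^s_{ij}$, with $\varsigma=1$ at zero. A *$\theta$-push* occurs from time $s$ to time $s+\ell$, where $\ell\le H$, if
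$$\varsigma\xi_{ij}^{s+t}\ge0\quad(0\le t<\ell),\qquad c^\ell\theta\lambda+\sum_{t<\ell}c^{\ell-t}\varsigma\xi_{ij}^{s+t}\ge1.04\lambda .$$

**Lemma 1.** *In both cases there is a cutoff satisfying (4) such that, with probability at least $1-1/(2n)$, the following hold up to time $T$.*

- **N1.** *All $|u_{ij}^0|\le\vartheta$. Whenever the current weights are regular,*
$$\|\hat g_i-g_i\|\le p/\sqrt n,\qquad\|\Xi_I\|\le5R,\qquad\big|\|\xi_i\|^2-\tau^2\big|\le D^{-10},$$
*and the inner product of $\xi_i$ with any $A_j$, any $W_{i'}$, or any other $\xi_{i'}$ is at most $\rho\lambda$ in magnitude.*
- **N2.** *At each time, at most $H$ pairs have $Y_{ij}>\gamma/2$.*
- **N3.** *Alarms of different pairs are more than $4L$ steps apart.*
- **N4.** *Let $(\theta,\ell)$ be $(0,L_0)$ or $(0.95,L)$. If every $H$ consecutive times in $[s,s+\ell]$ include one with $|u_{ij}|\ge\theta\lambda$, then $(i,j)$ has a $\theta$-push within this interval.*

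The proof is in Appendix B. From now on we assume N1–N4.

### 4.2 One step

A superscript $+$ denotes the value after one step. Call a step *passive* for $(i,j)$ if
$$u_{ij}^+=c\,(b\,u_{ij}+b'\xi_{ij})+O(\vartheta)\qquad\text{for some }0\le b\le b'\le1 .$$
For $i\notin I$, set $\varphi_i=d_i=a_i=0$. Theorem 2 gives $a_i\le0.002$ always, and $a_i\ge\beta$ for a neuron in a locked pair.

**Lemma 2.** *Let $W$ be regular, fix $(i,j)$, and write $u=u_{ij}$.*

*(a) If the pair is inactive, the step is passive and $|u^+|\le(1-a_i)|u|+2\rho\lambda$.*

*(b) If $i$ is a visitor at $j$, the step is passive and $|u^+|\le(1-\varphi_i/2)|u|+2\rho\lambda$.*

*(c) If $|u|\le1.03\lambda$ and no other active pair contains $i$ or $j$, then $u^+=c((1+d_i)u+\xi_{ij})+O(\vartheta)$.*

*(d) If $|u|\ge1.03\lambda$ and $i$ is not a visitor, then $u$ keeps its sign and $Q_{ij}^+\le(1-\beta)Q_{ij}+3\tau$.*

*(e) Suppose $(o,j)$ is locked, $i$ is in no locked pair, and no unlocked pair other than $(i,j)$ is active. Then $e=\langle W_i^\perp,W_o^\perp\rangle$ satisfies*
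$$|e^+|\le(1-\beta)|e|+1.1\varphi_i|u|+6\rho\lambda .$$

*Proof.* For any active pair $(i,l)$, Theorem 2 gives $\Delta_i=d_iu_{il}(A_l-u_{il}W_i)+O(\lambda)$. The first term is orthogonal to $W_i$. By N1, the normalizing factor $\nu_i=\|W_i+\Delta_i+\xi_i\|$ of every neuron therefore satisfies
$$\nu_i^2=1+\tau^2+\|\Delta_i\|^2+O(D^{-10}).\tag{5}$$
In particular $1/\nu_i\le c+O(D^{-10})\le1-\tau^2/4$.

(a) Take the inner product of the formulas in Theorem 2 with $A_j$. Another atom contributes $O(\varepsilon)$. The term coupling a visitor to a locked neuron contributes $O(\lambda^2)$, since neither is active at $j$. Hence
$$u^+=\big((1-a_i)u+\xi_{ij}\big)/\nu_i+O(\vartheta).$$
Take $b'=\min(1,1/(c\nu_i))$ and $b=(1-a_i)b'$.

(b) Since $\omega=uu_o+e$, Theorem 2(ii) gives
$$\langle\Delta_i,A_j\rangle=d_iu(1-u_o^2)-\varphi_iu_o(uu_o+e)+O(\vartheta)=-\chi\varphi_iu+O(\vartheta).$$
Here $\chi\in[1/2,3/2]$, because $|e/u|\le0.43$ and $1-u_o^2\le\delta^2$. Conclude as in (a).

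(c) Here $a_i=O(\lambda^2)$ and $\Delta_i=O(\lambda)$, so (5) gives $1/\nu_i=c+O(D^{-10})$. Apply Theorem 2.

(d) We have $d_i\ge2\beta$. Before normalization, the component along $\mathrm{sgn}(u)A_j$ is at least
$$(1-a_i+2\beta)|u|-2\rho\lambda\ge(1-a_i)(1+1.5\beta)|u|.$$
The orthogonal component has norm at most $(1-a_i)\|W_i^\perp\|+2\tau$. Using $1/|u|\le1+Q$,
$$Q^+\le\frac{Q+3\tau(1+Q)}{1+1.5\beta}\le(1-\beta)Q+3\tau .$$

(e) Put $t=d_iuu_o=O(\lambda)$. Up to $O(\vartheta)$, the two orthogonal components before normalization are
$$W_i^\perp-tW_o^\perp+\xi_i^\perp\qquad\text{and}\qquad(1-a_o)W_o^\perp-tW_i^\perp+\xi_o^\perp .$$
Expand their inner product. The terms without perturbations total at most $(1-\beta)|e|+(1+\delta^2)|t|+O(\lambda^2)$ in magnitude. By N1, the others total at most $5\rho\lambda+O(\lambda^2)$. Normalization only reduces the magnitude. ∎

**Lemma 3 (Domination).** *Suppose steps $\max(0,s-H),\dots,s-1$ are passive for $(i,j)$, and $|u_{ij}|\le2\lambda$ at the first of them. Then $|u_{ij}^s|\le Y_{ij}^s+O(\lambda/D^2)$.*

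*Proof.* Unroll the recursion. The initial value contributes at most $\max(\vartheta,2\lambda c^H)$, and the errors contribute $O(\vartheta/(1-c))$. Both are $O(\lambda/D^2)$. The rest is $\sum_{t\ge1}w_tc^t\xi_{ij}^{s-t}$, where
$$w_t=b'_{s-t}\,b_{s-t+1}\cdots b_{s-1}.$$
Since $b\le b'\le1$ at every step, $1\ge w_1\ge w_2\ge\dots\ge0$. By summation by parts, this sum is a convex combination of the partial sums defining $Y_{ij}^s$. ∎

**Lemma 4 (Pushes succeed).** *Suppose that at every step of a push of $(i,j)$, the weights are regular and no other active pair contains $i$ or $j$. Then $|u_{ij}|\ge1.03\lambda$ at some time during the push.*

*Proof.* Otherwise Lemma 2(c) applies throughout. We claim that
$$\varsigma u_{ij}^{s+t}\ge c^t\theta\lambda+\sum_{t'<t}c^{t-t'}\varsigma\xi_{ij}^{s+t'}-O(t\vartheta).$$
The right side exceeds $-0.95\lambda$. So if the claim holds at $t$, then either the pair is inactive and $d_i=0$, or $\varsigma u_{ij}>0$. In both cases $\varsigma d_iu_{ij}\ge0$, and the claim follows at $t+1$. At the end of the push it gives $1.04\lambda-O(\lambda/D)>1.03\lambda$, a contradiction. ∎

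### 4.3 Proof of Theorem 3

Call a time *quiet* if all active pairs are locked. Assign each time to the pair with the most recent alarm, if there is one. A *spell* is a maximal interval assigned to one pair. We prove by induction on $s\le T$ that:

1. $W^s$ is regular, and previously locked pairs remain locked.
2. The only unlocked pair that can be active is that of the current spell.
3. If there is no alarm in $[s-2L,s]$, then $s$ is quiet.

These hold at $s=0$ by N1. Assume them before time $s$. By statement 3 and N3, the $L$ times preceding a spell are quiet, insofar as they are nonnegative. Locked pairs remain locked by Lemma 2(d). By Lemma 2(a), an inactive pair cannot become locked in one step.

**Pairs outside the current spell.** Consider a pair that is unlocked at time $s-1$ and is not the pair assigned to $s$. By statements 2 and 3, it was inactive at the preceding $H\le L$ times. It has no alarm at $s$, so Lemma 3 gives
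$$|u^s|\le Y^s+O(\lambda/D^2)<0.95\lambda .$$
This proves statement 2. Such a pair can be large only if $Y^s>\gamma/2$, so N2 gives R2. At most one neuron joins $I$, so Theorem 2, N1 and (5) give
$$\|W_I^s\|\le(1-\tau^2/4)(HR+O(R))+1\le HR .$$
This is R3.

It remains to prove R1 and statement 3 for the pair $(i,j)$ of the current spell. Let the spell begin at $s_0$. We may assume that this pair is unlocked at $s_0-1$. No other pair locks during the spell, so there are three cases.

**Case 1: neuron $i$ is locked to another atom.** Then $a_i\ge\beta$. By Lemma 2(a), the pair stays inactive.

**Case 2: neuron $i$ is not locked, but some $(o,j)$ is.** This is not the first spell, so it is preceded by $L$ quiet times at which $(o,j)$ is locked. Lemma 2(e) gives $|e|\le0.01\lambda$ at time $s_0-1$.

Write $u=u_{ij}$. By Lemma 2(a,b), $|u|$ increases by at most $2\rho\lambda$ per step, and it decreases whenever $|u|\ge1.03\lambda$. Hence $|u|\le1.04\lambda$.

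To bound $e$, define
$$\psi=(|u|-0.93\lambda)_+\le0.11\lambda,\qquad V=|e|+3\psi .$$
At time $s_0-1$ we have $V\le0.07\lambda$. If the pair is active, then $\psi\ge0.02\lambda\ge\varphi_i|u|/2$. Otherwise $\varphi_i=0$. In both cases Lemma 2(a,b) gives
$$\psi^+\le\psi-\varphi_i|u|/2+2\rho\lambda .$$
Combining this with Lemma 2(e),
$$V^+\le V-\beta|e|+12\rho\lambda\le(1-\beta)V+\beta(0.33+0.012)\lambda .$$
So $|e|\le V\le0.4\lambda$, which proves R1. Every step is passive for this pair. By Lemma 3 it is active only at its alarms, which proves statement 3.

**Case 3: neither $i$ nor $j$ is in a locked pair.** R1 is immediate. Let $t$ be the last alarm, and suppose $s>t+2L$.

Suppose first that $|u_{ij}|$ reaches $1.03\lambda$ by time $t+L$. Then $Q_{ij}\le1/\lambda$. By Lemma 2(d), $Q_{ij}$ decreases until the pair locks, which takes $O(\log n)\le L$ steps. So $s$ is quiet.

Otherwise, suppose for contradiction that the pair is active at $s$. By Lemma 3, each active time after $t$ has another active time among its $H$ predecessors. Going backward from $s$, every $H$ consecutive times in $[t,t+L]$ include an active one. By N4 this interval contains a $0.95$-push. Lemma 4 then shows that $|u_{ij}|$ reaches $1.03\lambda$ by time $t+L$, a contradiction.

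This completes the induction.

**The matching grows.** Suppose fewer than $\min(M,m)$ pairs are locked at a time $t\le T/2$. Choose a neuron $i$ and an atom $j$ in no locked pair. By N4, $(i,j)$ has a $0$-push in $[t,t+L_0]$. It ends in an alarm, so each time during the push is either quiet or in a spell of $(i,j)$.

Unless a new pair has already locked, Lemma 4 applies and $|u_{ij}|$ reaches $1.03\lambda$. By R1 and Lemma 2(d), the pair then locks within $L$ steps. Thus a new pair locks at least once every $L_0+L$ steps. Since $m(L_0+L)\le T/2$, the matching has full size by time $T/2$.

A locked column is within $\delta=O(1/D)$ of its atom, up to sign. Once the matching has full size, any other active pair is that of a visitor, and has $|u_{ij}|\le1.04\lambda$. This proves the first assertion.

**Averaging in case (i).** A locked column satisfies
$$(W_i^\perp)^+=\big((1-a_i)W_i^\perp+\xi_i^\perp\big)/\nu_i+O(\lambda).$$
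The sum of its last $n$ orthogonal components is therefore $\sum_sb_s(\xi_i^s)^\perp+O(1+n\lambda)$, with at most $n$ coefficients $0\le b_s\le1/\beta$. By the Gaussian norm bound in Appendix B, the matrix of these perturbations has norm at most $3\tau$, except with probability $e^{-n/2}$. The sum thus has norm $O(\sqrt n+n\lambda)=O(n\lambda)$. The components along the atom have constant sign and magnitude at least $1/2$. A union bound over neurons finishes the proof. ∎

**Conclusions.** The reconstruction loss can itself assign neurons to atoms, so neither a warm start nor extra width is needed for recovery. Our polynomials have large degree, and we do not propose these hyperparameters for practice. The proof uses injected noise, hard thresholding and bounded coefficients of a common scale, and it controls a finite time window. ReLU activations, unbounded coefficients and non-negative codes of growing sparsity remain open.

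## Appendix A: Proof of Theorem 2

For $i\in I$, let $j(i)$ be its active atom. Let $q=p$ if $k\ge2$, and $q=0$ if $k=1$. By A5, $qR^2\le k/n\le pR^2$.

### A.1 Which neurons fire

Let $B_i=\{l:|u_{il}|>\gamma\}$. Call a neuron *special* if it is in a large unlocked pair. There are at most $2H$ special neurons, and the union $B$ of their sets $B_i$ has size at most $4H$. Every other neuron has $|B_i|\le1$.

A sample is *good* if $|z_i-\sum_{l\in B_i}u_{il}x_l^*|\le\lambda/1000$ for all $i$. It is *clean* if it is good and $|S\cap B|\le1$. Write $\bar{\mathbb E}[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1\{\text{clean}\}]$.

On a good sample, $|x_i|\le1+(2H+1)\lambda\le2$. If also $|S\cap B_i|\le1$, then neuron $i$ can fire only when $i\in I$ and $j(i)\in S$. For $i\in I$ we then have
$$|x_i-u_ix^*_{j(i)}|\le2\lambda\,\mathbf 1\{j(i)\in S\},\tag{6}$$
and the left side is at most $\lambda/1000$ if the neuron fires. These conclusions hold for all neurons on a clean sample, and for all non-special neurons on a good sample.

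### A.2 Two moment bounds

For $|J|\le3$, let $\pi_J=\max_{l\notin J}\mathbb P[J\cup\{l\}\subseteq S]$. By A1, $\pi_\emptyset=O(p)$, and $\pi_J=O(p^{|J|}q)$ otherwise. If $f$ vanishes on $J$, then
$$\mathbb E[\mathbf 1\{J\subseteq S\}\langle f,x^*\rangle^2]=O(\pi_J\|f\|^2).\tag{7}$$
Indeed, by A3 either the cross terms vanish or Cauchy–Schwarz loses a factor of at most $K$. Hence $\|\mathbb Eyy^T\|=O(pR^2)$, and for $J\ne\emptyset$ and any unit vector $w$,
$$\mathbb E[\mathbf 1\{J\subseteq S\}\langle y-A_Jx_J^*,w\rangle^2]=O(p^{|J|}k/n).\tag{8}$$

Next, let $f$ be supported on neurons $i\in I$ with $j(i)\notin J$. Let $\mathcal E$ be an event on which (6) holds for all neurons in this support. Then
$$\mathbb E[\mathbf 1\{J\subseteq S\}\mathbf 1_{\mathcal E}\langle f,x\rangle^2]=O(\pi_J\|f\|^2).\tag{9}$$
To see this, apply (7) to $\sum_if_iu_ix^*_{j(i)}$, in which each atom occurs at most twice. The square of the remainder is at most $4\lambda^2(k+1)\sum_if_i^2\mathbf 1\{j(i)\in S\}$, and $k\lambda^2\le1$. The constant in (9) does not depend on $\alpha$.

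### A.3 Samples that are not clean

We always have $\|\nabla_i\|\le2(1+M)\|y\|^2$, and $\mathbb E\|y\|^4=O(n^2)$. By (4), a sample fails to be good with probability at most $n^{-9K}$. By Cauchy–Schwarz, such samples contribute $O(p/\sqrt n)$ to $g_i$.

Suppose neuron $i$ fires on a sample that is good but not clean. Then $k\ge2$, and $S$ contains an element of $B_i$ and two elements of $B$. This is covered by $O(H^3)$ events $\{J\subseteq S\}$ with $|J|\in\{2,3\}$.

Fix one such event and restrict to good samples. The special neurons and those with active atom in $J$ contribute $O(H)$ to $Wx$. Apply (9) and R3 to the other neurons, and (8) to $y$. For every unit $w$, the restricted second moments of $\langle y,w\rangle$ and $\langle Wx,w\rangle$ are $O(p^2H^2)$. Also
$$|\langle\nabla_i,w\rangle|\le2|\langle y-Wx,w\rangle|+|\langle y,w\rangle|\,|\langle y-Wx,W_i\rangle| .$$
So each event contributes $O(p^2H^2)$. The total is $O(p^2H^5)=O(pD^{15}k/n)=O(p/\sqrt n)$.

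Including the sampling error, we obtain
$$\Delta_i=-\zeta\bar{\mathbb E}\nabla_i+O(1/\sqrt n).\tag{10}$$
This proves the assertion for $i\notin I$.

### A.4 Clean samples

Fix $i\in I$ and put $j=j(i)$. Let $i'$ be the other neuron active at $j$, and $\omega=\langle W_i,W_{i'}\rangle$. If there is none, omit all terms involving $i'$. Write
$$y=x_j^*A_j+\tilde y,\qquad Wx=x_iW_i+x_{i'}W_{i'}+\tilde w .$$
Since $\|W_i\|=1$,
$$-\nabla_i=v_iy-x_iWx,\qquad v_i=x_i-\mathbf 1_i\omega x_{i'}-\mathbf 1_i\langle W_i,\tilde w\rangle .\tag{11}$$
By (8), (9) and R3, for every unit $w$,
$$\bar{\mathbb E}\big[\mathbf 1\{j\in S\}\big(\langle\tilde y,w\rangle^2+\langle\tilde w,w\rangle^2\big)\big]=O(pH^2k/n).\tag{12}$$
In particular $\bar{\mathbb E}v_i^2=O(p)$. By Cauchy–Schwarz, the clean expectations of $v_i\tilde y$, $x_i\tilde w$ and $\mathbf 1_i\langle W_i,\tilde w\rangle x_j^*A_j$ all have norm $O(pH\sqrt{k/n})=O(p\vartheta)$. Therefore
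$$\Delta_i=\zeta\bar{\mathbb E}[(x_i-\mathbf 1_i\omega x_{i'})x_j^*]A_j-\zeta\bar{\mathbb E}[x_i^2]W_i-\zeta\bar{\mathbb E}[x_ix_{i'}]W_{i'}+O(\vartheta).\tag{13}$$

Define
$$\varphi_i=\zeta\bar{\mathbb E}[\mathbf 1_i(x_j^*)^2],\qquad d_i=\zeta\bar{\mathbb E}[x_ix_j^*]/u_i,\qquad a_i=\zeta\bar{\mathbb E}[x_i^2].$$
Then $\varphi_i\le\alpha K\le10^{-3}$. When the neuron fires, $|x_i-u_ix_j^*|\le\lambda/1000\le0.002|u_ix_j^*|$. This gives the stated estimates for $d_i$ and $a_i$.

If $|u_i|\ge1.03\lambda$, the neuron fires on every clean sample with $|x_j^*|\ge0.99$. Moreover,
$$\mathbb P[j\in S,\ \text{not clean}]\le n^{-9K}+O(H^2pq)\le p/(4K).$$
So A2 gives $\varphi_i\ge\alpha/(2K)=2.5\beta$.

Part (i) is now (13). For part (ii), R1 gives $x_i=O(\lambda)$ and $\omega=O(\lambda)$, and (6) gives $x_o=u_ox_j^*+O(\lambda)$. Substituting these into (13), for both neurons, changes it by $O(\lambda^2)=O(\vartheta)$ and yields the stated formulas.

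### A.5 The spectral norm

Since $|I|\le m+1$, equations (10) and (11) give
$$W_I+\Delta_I=W_I\big(\mathrm{Id}-\zeta\bar{\mathbb E}[x_Ix_I^T]\big)+\zeta\bar{\mathbb E}[yv_I^T]+E,\qquad\|E\|=O(R).$$
By (9), $\|\bar{\mathbb E}x_Ix_I^T\|=O(p)$. We choose $\alpha$ small enough that the matrix in parentheses is a contraction.

We claim that $\|\bar{\mathbb E}v_Iv_I^T\|=O(p)$. Consider the three terms of $v_I$ in (11). The first was just bounded. The second is supported on two fixed coordinates, each with second moment $O(p)$. The third has at most $k+1$ nonzero entries on each clean sample. By (12), its second-moment matrix has norm $O(pH^2k^2/n)=O(p)$.

Cauchy–Schwarz now gives $\zeta\|\bar{\mathbb E}yv_I^T\|=O(\zeta\sqrt{pR^2}\sqrt p)=O(R)$. ∎

## Appendix B: Proof of Lemma 1

Besides the scalar Gaussian, Hoeffding and Bernstein inequalities, we use two matrix bounds.

- An $a\times b$ standard Gaussian matrix has norm greater than $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [16].
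- If $X_i$ are independent positive semidefinite $m\times m$ matrices with $\|X_i\|\le k$ and $\|\sum\mathbb EX_i\|\le v$, then $\mathbb P[\|\sum X_i\|\ge t]\le m(ev/t)^{t/k}$ for $t\ge ev$ [17].

### B.1 The cutoff

Take $\Gamma=D$ in case (i). In case (ii), take a large constant $\Gamma=\Gamma(K,\kappa)$, chosen before $r$. In both cases $\Gamma\ge2000K$.

Since $\sigma^2\le K^2\lambda^2/(D^{20}\log n)$, we have $|\langle w,\eta\rangle|\le\lambda/2000$ except with probability $n^{-11K}$. Let $u^\circ$ keep the entries of $u=A^Tw$ of magnitude at most $\gamma$. It remains to bound $|\langle u^\circ,x^*\rangle|$ by $\lambda/2000$.

This is automatic if $\Gamma\ge2000k$. Otherwise $k>K$, so the signs are symmetric and $m\ge n$. Expanding the product below and using A1, for $t>0$,
$$\mathbb Ee^{t\langle u^\circ,x^*\rangle/\gamma}\le\mathbb E\prod_{l\in S}\cosh\frac{tu_l^\circ}{\gamma}\le\prod_l\Big(1+Kp\Big(\cosh\frac{tu^\circ_l}{\gamma}-1\Big)\Big)\le\exp\Big(\frac{Kp\,e^t\|u^\circ\|^2}{\gamma^2}\Big).$$
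Here $p\|u^\circ\|^2=O(k/n)=O(D^{-20}\lambda^2)$. The failure probability is therefore at most
$$2\exp\big(-t\Gamma/2000+O(e^t\Gamma^2D^{-20})\big).$$
In case (i), take $t=1$; the inequality $D<2000k$ forces $D\ge C\log n$. In case (ii), take $t=\log D$. Both choices give (4).

### B.2 Reductions common to both cases

Concentration on the sphere gives $|u_{ij}^0|\le D\varepsilon\le\vartheta$ for all pairs, except with probability $n^{-2}$. Each coordinate of $\nabla_i$ has subexponential norm $n^{O(1)}$. By Bernstein's inequality, $N\ge n^C$ gives the required gradient accuracy with failure probability at most $e^{-n}$ per step. This suffices because $T\le e^{n/4}$.

Properties N3 and N4 follow from two estimates:

- **P1.** Two given distinct pairs have alarms at two given times with probability at most $e^{-1.7\Lambda}$.
- **P2.** Given the past, if $|u_{ij}|\ge\theta\lambda$, a $\theta$-push starts with probability at least $e^{-1.15\Lambda}$ for $\theta=0$, and at least $e^{-0.25\Lambda}$ for $\theta=0.95$.

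By P1, N3 fails with probability $O((Mm)^2TLe^{-1.7\Lambda})\le e^{-0.2\Lambda}$.

For N4, cut an interval into blocks of $2H$ steps. In each block, stop at the first of its first $H$ times at which $|u_{ij}|\ge\theta\lambda$, and apply P2 there. The probability that every block has such a time and none produces a push is at most $\exp(-e^{0.01\Lambda})$. Take a union bound over pairs and intervals.

It remains to check P1, P2, N2 and the perturbation bounds in N1.

### B.3 Case (i): isotropic perturbation

Here $\frac12D^{20}\log n\le\Lambda\le\frac12nD^{-20}$.

**N1.** The inner product of $\xi_i$ with an independent vector of norm at most one exceeds $\rho\lambda$ in magnitude with probability at most $2e^{-\rho^2D^2\Lambda}$. The bound on $\|\xi_i\|^2$ fails with probability at most $2e^{-nD^{-16}/8}$. The bound on $\|\Xi_I\|$ fails with probability at most $e^{-n/2}$, since $I$ is determined by the past. Each is at most $e^{-2\Lambda}$, which permits a union bound.

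**P1.** Each partial sum defining an envelope is a centered Gaussian of variance at most $1/n$, because $\tau^2\sum_{t\ge1}c^{2t}=1$. Partial sums of different pairs have covariance at most $\varepsilon/n$ in magnitude. Two alarms force a signed sum of two of them to reach $1.88\lambda$. This has probability at most
$$4H^2\exp\Big(-\frac{1.88^2\,n\lambda^2}{4(1+\varepsilon)}\Big)\le e^{-1.7\Lambda}.$$

**N2.** A signed sum of partial sums from $H$ distinct pairs has variance at most $(H+H^2\varepsilon)/n\le2H/n$. It exceeds $H\gamma/2$ with probability at most $e^{-D\Lambda/8}$. There are at most $(2MmH)^H\le e^\Lambda$ choices of pairs, signs and lengths. A union bound over these and over time proves N2.

**P2.** Let $\ell$ be least with $1.05c^\ell\le\theta+0.01$. Then $\ell=O(D^2)\le H$. Put $U_t=1.05\lambda c^{\ell-t}$, so that
$$(\theta+0.005)\lambda\le U_0\le(\theta+0.01)\lambda,\qquad c(U_t+\tau^2U_t)=U_{t+1}.$$
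A push therefore occurs if $\varsigma\xi_{ij}^{s+t}\ge\tau^2U_t$ for all $t<\ell$. These events are independent, and each asks a standard Gaussian to exceed $\tau U_t\sqrt n\ge0.005D^9$. For large $x$, its tail at $x$ is at least $e^{-1.01x^2/2}$. Finally,
$$\sum_{t<\ell}\tau^2U_t^2=U_\ell^2-U_0^2\le(1.05^2-\theta^2)\lambda^2 .$$
The probability is at least $\exp(-1.01(1.05^2-\theta^2)\Lambda)$, which proves P2.

### B.4 Case (ii): sample perturbation

Now $T$ is polynomial, so we may discard events of probability $n^{-\omega(1)}$. Write $\xi=G'\pm hAx'$, where $x'$ is a fresh code with support $S'$, and $G'$ is an independent centered Gaussian with covariance $(\tau^2/n+h^2\sigma^2)\mathrm{Id}$.

The inner products of $G'$ with the relevant independent vectors of norm at most one are at most $\log n/\sqrt n=o(\vartheta)$ in magnitude. Since $k\mu/\sqrt n\le n^{-\kappa}$, we have $\|A_{S'}\|^2\le2$ and
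$$\langle\xi,A_j\rangle=\pm hx_j'+O(\vartheta).\tag{14}$$

**N1.** Both $\|hAx'\|^2$ and $nh^2\sigma^2$ are $O(D^{-20})$. This gives the bound on $\|\xi\|^2$.

By A3, any fixed $f$ satisfies $|\langle f,x'\rangle|\le\|f_{S'}\|\log n$, except with probability $n^{-\omega(1)}$. This is Hoeffding's inequality, or Cauchy–Schwarz if $k\le K$. At regular weights, $A^TW_{i'}$ has at most one entry exceeding $\lambda$ in magnitude. Hence
$$|\langle Ax',W_{i'}\rangle|\le1+\sqrt k\,\lambda\log n\le2 .$$
For an independent perturbation $\xi_{i'}$, likewise $|\langle Ax',\xi_{i'}\rangle|\le3\tau\log n\le1$. All the inner products in N1 are thus at most $3h\le\rho\lambda$ in magnitude.

Let $X'$ be the matrix of the at most $m+1$ codes in $\Xi_I$. By (7), $\|\mathbb EX'X'^T\|=O(k)$. The second matrix bound gives $\|X'\|^2\le k\log^2n$, so $h\|AX'\|\le R$. The Gaussian part has norm at most $4R$.

**P1 and N2.** Let $Z_{ij}^s$ count the occurrences of atom $j$ in the last $\min(s,H)$ perturbation samples of neuron $i$. By (14),
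$$Y_{ij}^s\le hZ_{ij}^s+O(\lambda/D).$$
Fix $b$ distinct pairs, a time for each, and an integer $t$. Choose $t$ steps for each pair and apply A1 to each sample involved. All $b$ counts reach $t$ with probability at most
$$(KHp)^{bt}\le p^{0.96bt},$$
where we used $H=O(n^{0.015})$ and $p\le n^{-1/2}$.

An alarm requires a count of at least $0.93r$. So outside the discarded events, two alarms have probability at most $p^{1.78r}\le e^{-1.7\Lambda}$, as the union bound for N3 requires.

An envelope above $\gamma/2$ requires a count of at least $r/(4\Gamma)$. For large $r$, the probability that $H$ pairs do this at a given time is at most
$$\big(Mm\,p^{0.24r/\Gamma}\big)^H\le n^{-H}.$$

**P2.** At each step, with probability at least $p/(4K)$, we have $|x_j'|\ge0.99$, and both $\pm x_j'$ and $\langle G',A_j\rangle$ have sign $\varsigma$. Then $\varsigma\xi_{ij}\ge0.98h$.

Let $\ell=\lceil(1.1-\theta)r\rceil$. Since $c^\ell=1-o(1)$ and $\theta+0.98(1.1-\theta)>1.07$, a run of $\ell$ such steps is a push. For $r\ge100$ and large $n$, its probability is at least
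$$\big(p/(4K)\big)^\ell\ge e^{-(1.15-\theta)\Lambda}.$$
This proves P2 and completes the proof of Lemma 1. ∎
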